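# A Short Correctness Proof for the Offline Calendaring Solver

Claude

*Autonomous unpublished manuscript*

**Abstract–** The TEMPUS system of Kandula, Menache, Schwartz and Babbula schedules wide area transfers with a variant of Young's mixed packing-covering solver. Their main theorem concerns a run from the zero flow on a feasible instance, with accuracy $\varepsilon\le 1/2$ and a large enough scaling factor $N$. Such a run meets every covering constraint and exceeds no packing constraint by more than a factor $1+3\varepsilon$. We give a simpler proof of this theorem and of its iteration bound, for the same algorithm and with the same constants. The outline is Young's, but the smoothness analysis at its center is replaced by a three-line application of the inequality of arithmetic and geometric means. The argument works for every $\varepsilon>0$ and improves the factor to $e^{\varepsilon}+\varepsilon$. As $N$ grows our bound tends to $e^\varepsilon$, which is optimal when the solver's choices are arbitrary.

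**Keywords**

Calendaring; mixed packing covering; multiplicative weights

## 1. INTRODUCTION

A network calendar records which transfer may use which path at which time. Kandula et al. [6] compute such calendars for inter-datacenter networks by solving a linear program with two kinds of constraints. *Packing* constraints keep traffic within capacities and demands. *Covering* constraints express what has been promised to the transfers.

Their solver, adapted from Young [10], adds flow in small increments until every promise is met. It never tests whether a link is full, and relies on exponential weights to steer flow away from congestion. Their main theorem [6, Theorem 1] and its companion [6, Theorem 2] justify this design. For a run that starts from the zero flow, a proof has to establish three things:

1. No packing constraint is exceeded by much.
2. The number of iterations is small.
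3. The solver does not give up on a feasible instance.

The last two are easy once the first is known. For the first, the simplest earlier argument that we know for this solver is Young's. It introduces smoothed versions of the maximum and the minimum, relates the selection rule to their gradients, bounds the error of the linear approximation for each, and combines the two errors.

We show that none of these estimates is needed. The selection rule compares two averages, and one elementary inequality about averages (Lemma 1) turns that comparison directly into an invariant. The resulting proof uses no lemma from [6] or [10], and gives a better constant.

We describe the solver in §2, explain the idea in §3, and give the complete proof in §4. In §5 we add two results that the proof does not use: an example showing that our leading constant is optimal, and an iteration count for the online setting under an assumed bound on the loads.

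## 2. CALENDARING MODEL

### 2.1 The linear program

The network has $m$ edges with capacities $c_e>0$, and the time steps are $0,\dots,T$. There are $k\ge1$ requests. Request $i$ has a demand $D_i>0$, a window of time steps and a set of admissible paths. For each such path $p$ and time $t$, the variable $f_{i,p,t}\ge0$ is the flow sent, and the constant $u_{i,p,t}\ge 0$ is its utility per unit.

Write $h_{e,t}(\mathbf f)$ for the total flow on edge $e$ at time $t$, $\ell_i(\mathbf f)$ for the total flow of request $i$, and $g(\mathbf f)=\sum u_{i,p,t}f_{i,p,t}$. For $0\le\alpha\le1$ and $U\ge0$, the program $LP(\alpha,U)$ consists of the constraints

$$
\begin{aligned}
h_{e,t}(\mathbf f)&\le c_e &&\text{(capacity)}, &\qquad \ell_i(\mathbf f)&\ge \alpha D_i &&\text{(fairness)},\\
\ell_i(\mathbf f)&\le D_i &&\text{(demand)}, & g(\mathbf f)&\ge U &&\text{(utility)}.
\end{aligned}
$$

There are $M\triangleq m(T+1)+k$ packing constraints and $L\triangleq k+1$ covering constraints. A covering constraint is *active* while it is violated.

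### 2.2 The solver

The algorithm of [6, Figure 2] has parameters $\varepsilon,N>0$ and one weight per constraint:

$$
y_{e,t}=e^{\frac{N h_{e,t}(\mathbf f)}{\varepsilon c_e}},\qquad
q_i=e^{\frac{N\ell_i(\mathbf f)}{\varepsilon D_i}},\qquad
z_i=e^{-\frac{N\ell_i(\mathbf f)}{\varepsilon\alpha D_i}},\qquad
r=e^{-\frac{N g(\mathbf f)}{\varepsilon U}} .
$$

In the next two formulas, terms that belong to inactive covering constraints are omitted. The solver starts at $\mathbf f=0$. While some covering constraint is active, it picks any variable $f_{i,p,t}$ with

$$
\frac{\sum_{e\in p}y_{e,t}/c_e+q_i/D_i}{\sum y+\sum q}\;\le\;
\frac{z_i/(\alpha D_i)+u_{i,p,t}\,r/U}{\sum z+r}, \tag{$*$}
$$

and aborts if there is none. It increases the chosen variable by

$$
\frac{\varepsilon^2}{N}\min\Big\{D_i,\ \min_{e\in p}c_e,\ \alpha D_i,\ U/u_{i,p,t}\Big\},
$$

where $U/0=\infty$. The increase stops early if an active covering constraint reaches equality.

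### 2.3 A change of units

Let

$$\rho\triangleq e^{\varepsilon},\qquad B\triangleq N/\varepsilon^2 .$$

A covering constraint with right-hand side $0$ is never active, so we discard it. Scale every other constraint to have right-hand side $B$. The program becomes $\mathbf{Pf}\le B$, $\mathbf{Cf}\ge B$, with non-negative matrices $\mathbf P$ and $\mathbf C$. We call the entries of $\mathbf{Pf}$ and $\mathbf{Cf}$ *loads*.

From now on $y$ denotes all the packing weights and $z$ all the covering weights. In the new units,

$$y_j=\rho^{(\mathbf{Pf})_j},\qquad z_j=\rho^{-(\mathbf{Cf})_j}.$$

Define their totals and the corresponding averages by

$$
Y=\sum_j y_j,\qquad Z=\sum_{j\text{ active}}z_j,\qquad
\langle w\rangle_y=\frac1Y\sum_j y_jw_j,\qquad
\langle w\rangle_z=\frac1Z\sum_{j\text{ active}}z_jw_j .
$$

Let $\mathbf P^v$ and $\mathbf C^v$ be the columns of variable $v$. Multiplying $(*)$ by $B$ turns it into $\langle \mathbf P^v\rangle_y\le\langle \mathbf C^v\rangle_z$. The solver is therefore exactly the procedure in Figure 1.

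> Set $\mathbf f\leftarrow0$. While some covering row is active:
>
> 1. Pick any $v$ with $\langle \mathbf P^v\rangle_y\le\langle \mathbf C^v\rangle_z$. Abort if there is none.
> 2. Increase $f_v$ until the first of these events:
>    - (i) a packing load has risen by $1$;
>    - (ii) an active covering load has risen by $1$;
>    - (iii) an active covering load has reached $B$.
>
> Return $\mathbf f$.

**Figure 1: The solver of [6] in the units of §2.3.**

## 3. OVERVIEW OF THE PROOF

**The invariant.** An active covering row has weight at least $\rho^{-B}$, so $Z$ can fall only so far. If every rise in $Y$ is paid for by a fall in $Z$, then $Y$ stays bounded, and with it every packing load. The product $YZ$ does not quite work. Suppose an iteration raises one load on each side by $1$, and both rows hold a share $s$ of their totals. Then $Y$ is multiplied by $1+(\rho-1)s$ and $Z$ by $1-(\rho-1)s/\rho$. The relative changes differ by a factor $\rho$, which suggests the potential $YZ^\rho$.

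**Reflecting the covering side.** Raising a covering load by $b\in[0,1]$ multiplies its weight by $\rho^{-b}$. Since $\rho\cdot\rho^{-b}=\rho^{1-b}$, this is, up to the factor $\rho$, the effect of raising a *packing* load by $1-b\in[0,1]$. Hence one convexity bound serves both sides. The leftover factor $\rho$ becomes a weight in an arithmetic mean, and then the exponent in the geometric mean.

## 4. ANALYSIS

### 4.1 Guarantees

Let

$$\lambda\triangleq \rho+\frac{\varepsilon}{N}\ln\big(ML^{\rho}\big).$$

Both theorems concern a run from $\mathbf f=0$. They hold for all $0\le\alpha\le1$, $U\ge0$ and $\varepsilon,N>0$, and for any choices of variables allowed by $(*)$.

**Theorem 1.** *If $LP(\alpha,U)$ is feasible, the solver returns a flow $\mathbf f$ such that, for all $e$, $t$ and $i$,*

$$
h_{e,t}(\mathbf f)\le\lambda c_e,\qquad \ell_i(\mathbf f)\le\lambda D_i,\qquad \ell_i(\mathbf f)\ge\alpha D_i,\qquad g(\mathbf f)\ge U .
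$$

*Moreover, $\lambda\le e^\varepsilon+\varepsilon\le1+3\varepsilon$ whenever*

$$
\varepsilon\le\tfrac12\qquad\text{and}\qquad N\ge\ln\Big(M L^{\frac{1+\varepsilon}{1-\varepsilon/2}}\Big). \tag{1}
$$

**Theorem 2.** *Whether or not $LP(\alpha,U)$ is feasible, the solver stops within $\frac{N}{\varepsilon^2}(\lambda M+L)+L+1$ iterations.*

Condition (1) is the choice of parameters in [6]. Under it, replacing $\lambda$ by $1+3\varepsilon$ gives exactly Theorems 1 and 2 of that paper. For the value $\varepsilon=0.1$ used in TEMPUS, the guaranteed factor improves from $1.3$ to less than $1.21$.

### 4.2 Proofs

**Lemma 1.** *Let $\rho>1$, and let $a,b$ be random variables with values in $[0,1]$ and $\mathbb E a\le\mathbb E b$. Then*

$$\mathbb E[\rho^{a}]\cdot\big(\mathbb E[\rho^{-b}]\big)^{\rho}\le1 .$$

*Proof.* By convexity, $\rho^s\le1+(\rho-1)s$ for $s\in[0,1]$. Taking $s=a$ and $s=1-b$ gives

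$$
\mathbb E[\rho^a]+\rho\,\mathbb E[\rho^{-b}]\;\le\;2+(\rho-1)(\mathbb Ea+1-\mathbb Eb)\;\le\;1+\rho .
$$

So the arithmetic mean of $\mathbb E[\rho^a]$ and $\mathbb E[\rho^{-b}]$, with weights $1$ and $\rho$, is at most $1$. Hence so is their geometric mean with the same weights. ∎

*Proof of Theorems 1 and 2.*

**Loads.** Consider one increment. Let $a$ and $b$ be the vectors of increases in the packing loads and the active covering loads. Their entries lie in $[0,1]$ by step 2 of Figure 1, and $\langle a\rangle_y\le\langle b\rangle_z$ by step 1. Summed over the same rows as $Y$ and $Z$, the new weights total

$$Y'=Y\langle\rho^{a}\rangle_y,\qquad Z'=Z\langle\rho^{-b}\rangle_z .$$

Lemma 1 gives $Y'(Z')^\rho\le YZ^\rho$. Removing rows that have become inactive only lowers the covering total, and initially $YZ^\rho\le ML^\rho$. Thus $Y'(Z')^\rho\le ML^\rho$ after every increment.

The sum $Z'$ contains at least one row, and that row has load at most $B$ by (iii). So $Z'\ge\rho^{-B}$, and every packing weight is at most

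$$Y'\le ML^\rho\,\rho^{\rho B}=\rho^{\lambda B}.$$

That is, no packing load ever exceeds $\lambda B$.

**Termination.** Every increment ends with one of the events (i), (ii), (iii). These occur at most $\lambda BM$, $BL$ and $L$ times, respectively. Allowing one more iteration for an abort proves Theorem 2.

**No abort.** Let $\mathbf f^*$ be feasible. In any iteration,

$$
\sum_v f^*_v\langle \mathbf P^v\rangle_y=\langle \mathbf{Pf}^*\rangle_y\;\le\; B\;\le\;\langle \mathbf{Cf}^*\rangle_z=\sum_v f^*_v\langle \mathbf C^v\rangle_z .
$$

Here $\mathbf f^*\ge0$, and $\mathbf f^*\neq0$ because $B>0$. So some $v$ passes the test in step 1. The solver therefore stops only when every covering constraint holds, which proves the first part of Theorem 1.

**Constants.** It remains to compare $\lambda$ with the constant of [6]. For $\varepsilon\le1/2$,

$$e^\varepsilon(1-\varepsilon/2)\le e^{\varepsilon/2}\le 2^\varepsilon\le1+\varepsilon\le(1+2\varepsilon)(1-\varepsilon/2),$$

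so $\rho\le\frac{1+\varepsilon}{1-\varepsilon/2}\le1+2\varepsilon$. Hence (1) implies $N\ge\ln(ML^\rho)$ and $\lambda\le\rho+\varepsilon\le1+3\varepsilon$. ∎

The proof uses nothing about networks. It applies to Figure 1 for any non-negative matrices $\mathbf P$ and $\mathbf C$ with $M\ge1$ and $L\ge1$ rows.

## 5. FURTHER CONSEQUENCES

### 5.1 The constant $e^\varepsilon$ is optimal

On a fixed instance, $\lambda\to e^\varepsilon$ as $N\to\infty$. No analysis that permits every choice satisfying $(*)$ can improve this limit.

**Proposition 1.** *For all $\varepsilon,\delta>0$ there is a feasible instance on which, for all large enough $N$, some run of the solver returns a flow with $h_{e,t}(\mathbf f)\ge(e^\varepsilon-\delta)c_e$ for some $e$ and $t$.*

*Proof.* Take one time step, $U=0$, $\alpha=k^{-2}$, and $k$ requests of demand $k^2$, where $k$ is large. The network is a chain of $k^2$ links. Each link consists of a *narrow* edge of capacity $1$ and a parallel *wide* edge of capacity $k^2$. (Subdivide the wide edges to obtain a simple graph.) Every request may use any end-to-end path. Sending one unit per request over the wide edges is feasible.

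For $R=\lceil B\rceil-1$ rounds, serve the requests in cyclic order. Hand out the narrow edges in cyclic order too: each path takes the next few narrow edges, and wide edges on the other links. Each increment then has size $1/B$. It raises one fairness load and the loads of the chosen narrow edges by exactly $1$, and every other packing load by at most $k^{-2}$. All fairness rows stay active during these rounds.

Let $\beta$ be the served request's share of $Z$, and let $W\le Y$ be the total weight of the narrow edges. The cyclic orders ensure that $1/k\le\beta\le\rho/k$ and that each narrow edge has weight at most $\rho W/k^2$. Take as many narrow edges as possible while keeping their share $\sigma$ of $W$ at most $\beta-k^{-2}$. Then

$$\langle a\rangle_y\le\sigma+k^{-2}\le\beta=\langle b\rangle_z,$$

so $(*)$ holds. By maximality, $\sigma\ge\beta-(1+\rho)k^{-2}$. The increment therefore multiplies $WZ^\rho$ by

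$$\big(1+(\rho-1)\sigma\big)\big(1-(\rho-1)\beta/\rho\big)^\rho\ge1-O(k^{-2}),$$

where the hidden constant depends only on $\varepsilon$.

After these $kR$ increments, $Z$ has fallen by the factor $\rho^R$. So $W$ has grown by a factor of at least $\rho^{(\rho-O(1/k))R}$, and some narrow edge has load at least $(\rho-O(1/k))R$. Finish the run arbitrarily. Loads never fall, and by Theorem 1 a flow is returned. Since $R/B\to1$ as $N\to\infty$, it suffices to choose $k$ large and then $N$ large. ∎

### 5.2 The online case

The basic online algorithm of [6, §4.2.1] calls the solver repeatedly, each time starting from the flow kept so far. We say that a call is *successful* if it returns a flow and that flow is kept. The increments of other calls are discarded.

A call involves at most $K$ requests with unmet demand. Its demand, fairness and utility constraints are adjusted for the flow already sent, while the capacities stay fixed. Each call raises either the fairness targets or the utility target, so only one kind of covering row is active in it.

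Our argument against aborting holds from any starting flow. Our load bound uses the initial value of $YZ^\rho$ at $\mathbf f=0$, so here we take a load bound as a hypothesis. The caller can enforce it by rejecting flows that violate it.

**Proposition 2.** *Suppose each kept flow satisfies the packing constraints of its call up to a factor $\theta\ge1$. Then the $r$th successful call takes at most $K+1+\frac N{\varepsilon^2}(X_r+\theta K+1)$ iterations, where $X_r\ge0$ and $\sum_rX_r\le\theta m(T+1)$.*

*Proof.* Let $X_r$ be the increase of $\sum_{e,t}h_{e,t}(\mathbf f)/c_e$ during the call. These increases telescope to at most $\theta m(T+1)$. At most $BX_r$ increments raise a capacity load by $1$. We count the others.

In a utility call, at most $\theta KB$ increments raise a demand load by $1$, and at most $B+1$ end with event (ii) or (iii).

In a fairness call, the chosen request has an active fairness row, because the left side of $(*)$ is positive. Its fairness load rises at least as much as its demand load, since its target is at most its demand. So every remaining increment ends with (ii) or (iii), and there are at most $K(B+1)$ of those. ∎

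For $\theta=1$ this implies the bound in the separate online theorem [6, Theorem 3]. For $\theta=1+3\varepsilon$ it has $(1+3\varepsilon)K$ in the bracket where that theorem has $K$. We make no unconditional claim about the online algorithm.

## 6. RELATED WORK

**Young's analysis.** The closest earlier proof is that of Young [10], and our outline is his. The logarithm of $YZ^\rho$ is his potential with a different coefficient. The argument against aborting is his Lemma 3. Counting increments by the row that limits them goes back to Garg and Könemann [4]. What we replace is the analytic core, as Table 1 shows.

| | Young [10] | This paper |
|---|---|---|
| Selection rule read as | a comparison of gradients, through a chain rule | a comparison of two averages |
| Effect of one increment | two smoothness estimates (his Lemma 1), then combined (his Lemma 2) | Lemma 1 |
| Inequalities behind it | $\ln(1+x)\le x$ and separate second-order bounds for $e^x$ and $e^{-x}$ | one chord bound and AM–GM |
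| Loss from the finite step | $\frac{1+\varepsilon}{1-\varepsilon/2}$, for $\varepsilon\le1$ | $e^\varepsilon$, optimal, for all $\varepsilon>0$ |

**Table 1: How the two proofs show that the potential does not increase.**

Kandula et al. [6] defer their proofs to an extended version, which we have not seen. The exponent in (1) is the ratio of Young's two smoothness constants, which suggests that they follow his route.

**Chords and products.** Bounding an exponential by its chord is standard; see Hoeffding [5] and Freund and Schapire [3]. Koufogiannakis and Young [8, Lemma 1] combine this bound with a product of two total weights, in a randomized primal-dual algorithm for pure packing and covering. That computation is the nearest relative of Lemma 1. Their weights have bases $1+\varepsilon$ and $1-\varepsilon$, so the two chords have opposite slopes and the plain product suffices. Young [11] uses the same bases for mixed programs. Changing the bases changes the algorithm, and with the weights of [6] the plain product can increase (§3). Our addition is the reflection $b\mapsto1-b$ followed by weighted AM–GM, which handles these weights as they are.

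**Later solvers.** Chekuri and Quanrud [2] and Quanrud [9] give nearly linear time algorithms for explicit mixed programs. Kolmogorov [7] treats mixed block constraints, with bounds that depend on the width. Bernstein, Gupta and Wang [1] apply Young's parallel algorithm to distributed load balancing and present it through the smoothed maximum and minimum. These works concern algorithms other than the one in Figure 1.

## 7. CONCLUDING REMARKS

The offline calendaring solver is correct because $YZ^{e^\varepsilon}$ never increases, and this follows from convexity and AM–GM. The invariant gives the guarantees of [6] with a smaller violation factor, whose leading term cannot be improved for arbitrary choices of variables. Our example does not settle whether a particular selection rule, such as the shortest-path rule in the TEMPUS implementation, does better.
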